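# Secure Rate-Distortion-Perception over Noiseless Channels: A Short Proof by Resampling and Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In secure rate-distortion-perception (RDP) coding, the reconstruction must be close to the source, be distributed like the source, and stay hidden from anyone who reads the public message. Åhlgren and Günlü determined the optimal trade-off between message rate, common randomness rate, and distortion for a finite-alphabet memoryless source and a noiseless channel. We give a short, self-contained proof of their theorem. A resampling step makes realism and secrecy exact. In exact form, these two requirements are the mirror image of the assumptions on the source, so one argument gives both rate bounds, in the achievability and in the converse. The only coding estimate needed is a known consequence of Jensen's inequality, which we prove in full. The proof also shows that the region is unchanged if perfect realism and zero leakage are required.

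## I. Introduction

Learned compression systems are judged by whether their outputs look natural, as well as by their distortion. RDP theory [1] models the first requirement as a constraint on the distribution of the reconstruction. When the whole reconstructed block must be distributed like the source block, randomness shared by the encoder and decoder becomes a resource. Its trade-off with the message rate was determined by Saldi, Linder, and Yüksel [2] and by Wagner [3], building on Cuff's work on channel synthesis [4].

If the message is public, the shared randomness can also serve as a key. Schieler and Cuff [5] studied lossy compression with a key, measuring secrecy by an adversary's distortion or by normalized equivocation. Åhlgren and Günlü [6], [7] combined realism with strong secrecy of the reconstruction. Their main theorem [7, Theorem 1] gives the exact region for a finite-alphabet memoryless source and a noiseless channel.

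We know two proofs of this theorem. The proof sketched in [7] uses the output statistics of random binning [9], a Slepian–Wolf decoder, and Fourier–Motzkin elimination. The revised version [8] contains a simpler proof, which is the closest work to ours. It analyzes a likelihood encoder by comparing the operational distribution with an ideal one in total variation. Converting that comparison into a leakage bound loses a factor of the blocklength, which is absorbed by citing the exponential form of the soft covering lemma. The converse in [8] needs further entropy estimates, because the reconstruction is only approximately independent and identically distributed (i.i.d.).

We avoid these approximation arguments by making the constraints exact. The model assumes that *the source is i.i.d. and independent of the key*. Exact realism and secrecy require that *the reconstruction is i.i.d. and independent of the message*. Either property can be enforced by occasionally resampling a sequence. In our construction every codebook then meets the realism and secrecy constraints exactly, and only the mean distortion remains to be estimated.

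The individual tools are known. The two-index codebook is that of [2]–[4], [8], and reading a code off a joint distribution is Cuff's method [4]. Couplings were used to obtain perfect realism in [2] and [3, Theorem 1], and Wagner noted that this simplifies the non-secure converse. Lemma 2 below is the divergence form of soft covering. Its proof uses the Jensen step of Hou and Kramer [10, Eq. (9) and Remark 5] and an elementary bound as in Hayashi [11]. Its formulation as hiding a sample in a list follows the convex-split lemma [12]. What we add is to apply the coupling *conditionally on an index and at both ends of the system*, and to exploit the resulting symmetry.

### A. Main Contributions

For finite-alphabet memoryless sources and noiseless channels:

- We prove [7, Theorem 1], including its cardinality bound, from two short lemmas. Beyond basic properties of entropy and convexity, the only result quoted is Pinsker's inequality.
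- We obtain the same region with perfect realism and zero leakage, with no extra argument.

Table I compares the proof with that of [8]. The broadcast-channel, side-information, and separation results of [7] are not treated here.

**Table I.** Steps in the two proofs.

| Step | Proof in [8] | This paper |
|---|---|---|
| Code | Likelihood encoder, compared with an ideal distribution | Conditionals of one joint distribution |
| Covering estimate | Cited; its decay rate is used | Proved; any decay suffices |
| Realism and secrecy | Total variation bounds, then three entropy-continuity bounds | Exact for every codebook |
| Choice of codebook | Variance bound and three criteria | Mean distortion only |
| Converse for the key rate | Entropy estimates for nearly i.i.d. sequences | Same inequality as for the message rate |

### B. Paper Outline

Section II gives the model and its symmetric form. Section III states and proves the theorem. Section IV evaluates the resulting distortion bound for a binary source, and Section V concludes.

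### C. Notation

All alphabets are finite, and $\log$ has base 2. We write $[1:N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$. The $n$-fold product of a distribution $P$ is $P^n$, and $\|P-P'\|_{\mathrm{TV}}=\frac12\sum_a|P(a)-P'(a)|$. We condition only on values of positive probability. Pinsker's inequality [13, Lemma 11.6.1] is used in the form

$$
\|P_{VA}-P_VP_A\|_{\mathrm{TV}}^2\le \tfrac{\ln 2}{2}\,I(V;A)\le I(V;A). \tag{1}
$$

## II. System Model and Definitions

Fix a distribution $Q_X$ on a finite set $\mathcal X$ and a distortion measure $d:\mathcal X\times\mathcal X\to[0,\infty)$ with maximum $d_{\max}$. For sequences, put $d(x^n,y^n)=\frac1n\sum_{i}d(x_i,y_i)$.

Given $R,R_0\ge0$ and a blocklength $n$, let $M=\lfloor2^{nR}\rfloor$ and $K=\lfloor2^{nR_0}\rfloor$. The source is $X^n\sim Q_X^n$. The common randomness $C$ is uniform on $[1:K]$ and independent of $X^n$. An $(n,R,R_0)$ *code* consists of a stochastic encoder $P_{S|X^nC}$, which produces a public message $S\in[1:M]$, and a stochastic decoder $P_{Y^n|SC}$, which produces $Y^n\in\mathcal X^n$.

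**Definition 1** ([7]). The tuple $(R,R_0,D)$ is *achievable* if, for every $\epsilon>0$, some $(n,R,R_0)$ code satisfies

$$
\begin{aligned}
\|P_{Y^n}-Q_X^n\|_{\mathrm{TV}}&\le\epsilon &&\text{(realism)},\\
\mathbb E[d(X^n,Y^n)]&\le D+\epsilon &&\text{(distortion)},\\
I(Y^n;S)&\le\epsilon &&\text{(strong secrecy)}.
\end{aligned}\tag{2}
$$

We write $\mathcal R$ for the closure of the set of achievable tuples. ◊

**Definition 2.** A code is *perfect* if $P_{Y^n}=Q_X^n$ and $I(Y^n;S)=0$. ◊

The random variables of a perfect code satisfy:

- **(P1)** $X^n-(S,C)-Y^n$ is a Markov chain;
- **(P2)** $X^n\sim Q_X^n$, and $X^n$ is independent of $C$;
- **(P3)** $Y^n\sim Q_X^n$, and $Y^n$ is independent of $S$.

Conversely, a joint distribution that satisfies (P1)–(P3), with $S\in[1:M]$ and $C$ uniform on $[1:K]$, factors as $Q_X^nP_CP_{S|X^nC}P_{Y^n|SC}$. Its last two factors therefore form a perfect code.

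The list (P1)–(P3) is invariant under the exchange

$$
(X^n,S)\longleftrightarrow(Y^n,C). \tag{3}
$$

For the non-secure problem, a reversal symmetry was noted in [2, Section III-B], where it generally fails once common randomness is present. With secrecy it reappears, provided the message and the key are also exchanged.

## III. Secure RDP over Noiseless Channels

Let $\mathcal R^*$ be the set of tuples $(R,R_0,D)$ such that

$$
R\ge I(U;X),\qquad R_0\ge I(U;Y),\qquad D\ge\mathbb E[d(X,Y)] \tag{4}
$$

for some finite Markov chain $X-U-Y$ with $P_X=P_Y=Q_X$.

**Theorem 1.** *For every finite alphabet $\mathcal X$, source distribution $Q_X$, and distortion measure $d:\mathcal X\times\mathcal X\to[0,\infty)$, we have $\mathcal R=\mathcal R^*$. In (4), it suffices to take*

$$
|\mathcal U|\le\min\{|\mathcal X|^2+1,\;2|\mathcal X|+1\}.
$$

*Moreover, if both rate inequalities in (4) are strict, there are perfect $(n,R,R_0)$ codes with expected distortion at most $\mathbb E[d(X,Y)]+o(1)$ as $n\to\infty$.*

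The equality $\mathcal R=\mathcal R^*$ with $|\mathcal U|\le|\mathcal X|^2+1$ is [7, Theorem 1]. The condition written there as $P_Y\approx Q_X$ is stated precisely as $P_Y=Q_X$ in [8]. The bound $2|\mathcal X|+1$ matches the one for the non-secure region in [2, Theorem 1].

### A. Two Lemmas

The first lemma is the maximal coupling, applied separately for each value of a side variable.

**Lemma 1** (Resampling). *Let $V$ and $A$ be finite random variables, and let $Q$ be a distribution on the alphabet of $V$. There is a channel $P_{V'|VA}$ whose output $V'$ has distribution $Q$, is independent of $A$, and satisfies*

$$
\Pr[V'\ne V]\le\|P_V-Q\|_{\mathrm{TV}}+\sqrt{I(V;A)}.
$$

*Proof.* Given $A=a$, put $p=P_{V|A=a}$. If $V=v$, keep this value with probability $\min\{1,Q(v)/p(v)\}$. Otherwise, draw $V'$ with probabilities proportional to $(Q-p)^+$. A new draw occurs with probability

$$
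\sum_v(p(v)-Q(v))^+=\sum_v(Q(v)-p(v))^+=\|p-Q\|_{\mathrm{TV}}.
$$

Hence the conditional distribution of $V'$ is $\min\{p,Q\}+(Q-p)^+=Q$ for every $a$. Averaging over $a$ gives $\Pr[V'\ne V]\le\|P_{VA}-QP_A\|_{\mathrm{TV}}$. The triangle inequality and (1) finish the proof. ∎

**Lemma 2** (Hiding). *Let $(U^n,V^n)\sim P_{UV}^n$ on finite alphabets, let $r>I(U;V)$, and put $N=\lfloor2^{nr}\rfloor$. Form a list $L=(L_1,\dots,L_N)$ by placing $U^n$ at an independent uniform position $J$ and filling the other positions with fresh independent samples from $P_U^n$. Then $I(V^n;L)\to0$ as $n\to\infty$.*

*Proof.* Put $\lambda(u^n,v^n)=P_{V|U}^n(v^n|u^n)/P_V^n(v^n)$ and

$$
\phi(t)=2^{-rt}\,\mathbb E\left[\left(\frac{P_{V|U}(V|U)}{P_V(V)}\right)^{t}\right].
$$

The list has the same distribution for every value of $J$. Thus $J$ is uniform given $L$, and $P_{V^n|L}(\cdot|L)=\frac1N\sum_jP_{V|U}^n(\cdot|L_j)$. For $0<t\le1$, we obtain

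$$
\begin{aligned}
I(V^n;L)&=\mathbb E\log\Big(\frac1N\sum_{j=1}^N\lambda(L_j,V^n)\Big)
\overset{(a)}{\le}\mathbb E\log\Big(1+\frac{\lambda(U^n,V^n)}{N}\Big)\\
&\overset{(b)}{\le}\frac{\mathbb E[\lambda(U^n,V^n)^t]}{N^t\,t\ln2}
\overset{(c)}{\le}\frac3t\,\phi(t)^n.
\end{aligned}\tag{5}
$$

Here (a) is Jensen's inequality given $(J,U^n,V^n)$, since $\lambda(L_j,V^n)$ has conditional mean 1 for $j\ne J$. Step (b) uses $t\ln(1+z)\le\ln(1+z^t)\le z^t$ for $z\ge0$. Step (c) uses the independence of the $n$ letters, $N\ge2^{nr-1}$, and $2/\ln2<3$.

Finally, $\phi(0)=1$ and $\phi'(0)=(I(U;V)-r)\ln2<0$, so $\phi(t)<1$ for some $t\in(0,1]$. ∎

### B. Proof of Theorem 1

*Achievability.* Fix a Markov chain $X-U-Y$ with $P_X=P_Y=Q_X$, and rates $R>I(U;X)$ and $R_0>I(U;Y)$.

Draw $(\bar X^n,U^n,\bar Y^n)\sim P_{XUY}^n$ and an independent uniform pair $(S,C)\in[1:M]\times[1:K]$. Form an $M\times K$ table $B$ by placing $U^n$ in row $S$ and column $C$ and filling the other cells with fresh independent samples from $P_U^n$. The table has the same distribution for every value of $(S,C)$, so it is independent of $(S,C)$. Since $X-U-Y$, the sequences $\bar X^n$ and $\bar Y^n$ are conditionally independent given $(B,S,C)$.

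Column $C$ is a list as in Lemma 2, with $V^n=\bar X^n$, $r=R$, and $J=S$. The index $C$ and the remaining columns are independent of the pair formed by this list and $\bar X^n$. The same reasoning applies to row $S$, with $V^n=\bar Y^n$, $r=R_0$, and $J=C$. Therefore

$$
I(\bar X^n;B,C)\to0,\qquad I(\bar Y^n;B,S)\to0. \tag{6}
$$

Now apply Lemma 1 twice, with $Q=Q_X^n$ and independent randomness:

- resample $\bar X^n$ with $A=(B,C)$ to obtain $X^n$;
- resample $\bar Y^n$ with $A=(B,S)$ to obtain $Y^n$.

Condition on any value $B=b$. The pair $(S,C)$ is still uniform, and (P2) and (P3) hold by Lemma 1. Property (P1) holds because $\bar X^n$ and $\bar Y^n$ are independent given $(B,S,C)$ and are resampled separately. Thus *every* table $b$ defines a perfect code, with encoder $P_{S|X^n,C,B=b}$ and decoder $P_{Y^n|S,C,B=b}$.

Both $\bar X^n$ and $\bar Y^n$ have distribution $Q_X^n$, and $\mathbb E[d(\bar X^n,\bar Y^n)]=\mathbb E[d(X,Y)]$. By Lemma 1, the distortion of these codes, averaged over $B$, satisfies

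$$
\mathbb E[d(X^n,Y^n)]\le\mathbb E[d(X,Y)]+d_{\max}\Big(\sqrt{I(\bar X^n;B,C)}+\sqrt{I(\bar Y^n;B,S)}\Big). \tag{7}
$$

Some table does at least as well as the average. With (6), this proves the last assertion of the theorem. Since $\mathcal R$ is closed, $\mathcal R^*\subseteq\mathcal R$.

*Converse.* Take an $(n,R,R_0)$ code that satisfies (2). The decoder knows $S$, so it can apply Lemma 1 to its own output, with $A=S$ and $Q=Q_X^n$. The result is a perfect code with the same rates and with distortion at most

$$
D_\epsilon=D+\epsilon+d_{\max}(\epsilon+\sqrt\epsilon).
$$

Let $(X^n,S,C,Y^n)$ now refer to this perfect code. Take $T$ uniform on $[1:n]$ and independent of these variables, and set $U=(S,C,T)$, $X=X_T$, and $Y=Y_T$, as in [3]. By (P1)–(P3), we have $X-U-Y$ and $P_X=P_Y=Q_X$. Also $\mathbb E[d(X,Y)]=\mathbb E[d(X^n,Y^n)]\le D_\epsilon$, and

$$
\begin{aligned}
nR\ge H(S)\ge I(X^n;S|C)&\overset{(a)}{=}nH(X)-H(X^n|S,C)\\
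&\ge nH(X)-\sum_{i=1}^nH(X_i|S,C)=nI(U;X),
\end{aligned}\tag{8}
$$

where (a) is (P2). After the exchange (3), the same chain gives $nR_0\ge H(C)\ge nI(U;Y)$.

Hence, if $(R,R_0,D)$ is achievable, then $(R,R_0,D_\epsilon)\in\mathcal R^*$ for every $\epsilon>0$. We show next that $\mathcal R^*$ is closed, which gives $\mathcal R\subseteq\mathcal R^*$.

*Cardinality and closedness.* Given a chain as in (4), keep $P_{X|U}$ and $P_{Y|U}$ fixed and vary the weights $P_U(u)\ge0$. Preserving $P_X$, $P_Y$, $H(X|U)$, and $H(Y|U)$ imposes $2|\mathcal X|+2$ linear equations. One is redundant, because the equations for either marginal add up to $\sum_uP_U(u)=1$.

The feasible weights form a nonempty polytope on which $I(U;X)$ and $I(U;Y)$ are constant. The distortion is linear in the weights, so it is minimized at a vertex. A vertex has at most $2|\mathcal X|+1$ nonzero weights, since with more it could be perturbed in two opposite directions within the polytope. For $|\mathcal X|\ge2$ this number is at most $|\mathcal X|^2+1$, and for $|\mathcal X|=1$ a constant $U$ suffices.

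We may therefore fix the alphabet $\mathcal U$. The admissible distributions $P_{XUY}$ then form a compact set, on which the three right-hand sides in (4) are continuous. So $\mathcal R^*$ is the sum of a compact set and $[0,\infty)^3$, and it is closed. ∎

**Remark 1.** The definition of achievability in [8] asks for codes at all large blocklengths and allows a vanishing excess in both rates. The proof covers that definition too. The construction works for every $n$, and a vanishing excess in (8) disappears because $\mathcal R^*$ is closed.

## IV. Example

Consider the binary example of [7, Section VI-A]. The source is a uniform bit and $d$ is the Hamming distortion. The channels from $X$ to $U$ and from $U$ to $Y$ are binary symmetric, with crossover probabilities $\alpha,\beta\in(0,1)$. For crossover probability $\gamma$ and rate $r$, the function in the proof of Lemma 2 is

$$
\phi_{\gamma,r}(t)=2^{t(1-r)}\big(\gamma^{1+t}+(1-\gamma)^{1+t}\big).
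$$

Let $R>1-H_b(\alpha)$ and $R_0>1-H_b(\beta)$, where $H_b$ is the binary entropy function. By (5) and (7), for every $n$ and $t\in(0,1]$ there is a perfect code with distortion at most

$$
\alpha(1-\beta)+\beta(1-\alpha)+\sqrt{3/t}\,\big(\phi_{\alpha,R}(t)^{n/2}+\phi_{\beta,R_0}(t)^{n/2}\big).
$$

For small fixed $t$, the last term decays exponentially in $n$. At every blocklength, the reconstruction is exactly uniform on $\{0,1\}^n$ and independent of the message.

## V. Conclusion

We gave a short proof of the secure RDP region for finite-alphabet memoryless sources and noiseless channels. Resampling turns errors in realism and secrecy into a small increase in distortion. The problem that remains is symmetric in the message and the key, which explains why the two rate bounds have the same form.

## References

[1] Y. Blau and T. Michaeli, "Rethinking lossy compression: The rate-distortion-perception tradeoff," in *Proc. Int. Conf. Mach. Learn.*, 2019.

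[2] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015. arXiv:1411.5767.

[3] A. B. Wagner, "The rate-distortion-perception tradeoff: The role of common randomness," arXiv:2202.04147, 2022.

[4] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[5] C. Schieler and P. Cuff, "Rate-distortion theory for secrecy systems," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014. arXiv:1305.3905.

[6] G. Åhlgren and O. Günlü, "Secure rate-distortion-perception trade-off over channels: A randomized distributed function computation (RDFC) application," in *Proc. IEEE Int. Symp. Inf. Theory*, 2025.

[7] G. Åhlgren and O. Günlü, "Secure rate-distortion-perception: A randomized distributed function computation approach for realism," arXiv:2604.20245, version of April 2026.

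[8] G. Åhlgren and O. Günlü, "Secure rate-distortion-perception: A randomized distributed function computation (RDFC) approach for realism," arXiv:2604.20245, revised version.

[9] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014.

[10] J. Hou and G. Kramer, "Informational divergence approximations to product distributions," arXiv:1302.0215, 2013.

[11] M. Hayashi, "Exponential decreasing rate of leaked information in universal random privacy amplification," *IEEE Trans. Inf. Theory*, vol. 57, no. 6, 2011. arXiv:0904.0308.

[12] A. Anshu, V. K. Devabathini, and R. Jain, "Quantum message compression with applications," arXiv:1410.3031, 2014.

[13] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.
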